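# ON BIAS REDUCTION WITHOUT EXTRA PARAMETERS IN LOCAL LIKELIHOOD DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

The local likelihood density estimators of Eguchi and Copas differ in a weight β(z) attached to the probability z of the kernel window. Existing small bandwidth theory excludes the versions with β(0) = 0. This paper shows that, for certain models, some of these converge faster than all the versions covered by that theory. For a smooth nondegenerate model with an even number p of parameters, we determine exactly when a choice of β reduces the asymptotic bias from order $h^p$ to order $h^{p+2}$. Among smooth positive location–scale families on the line that can match any value and slope, this happens precisely for those with density-quantile function proportional to $\sin^\alpha(\pi u)$, α ≥ 1. They include the hyperbolic secant and Cauchy families. For these models, maximizing an explicit two-parameter criterion gives pointwise error $O_p(n^{-4/9})$ wherever the true density is positive and has four continuous derivatives. In d ≥ 2 dimensions, with a scalar bandwidth, the only such family is Student's t on d degrees of freedom. Kernels are nonnegative, symmetric and compactly supported throughout.

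*AMS subject classifications.* Primary 62G07; secondary 62G20, 62E10.

*Key words and phrases.* Cauchy distribution, equivalent kernel, hyperbolic secant distribution, locally parametric density estimation, small bandwidth asymptotics.

**1. Introduction.** A local likelihood density estimator fits a parametric model to the data near a point and reports the fitted density at that point. When the bandwidth h is small, its accuracy is usually explained by counting parameters. One or two parameters give bias of order $h^2$, and three or four give bias of order $h^4$ [Hjort and Jones (1996), Loader (1996)]. This paper is about an exception to that rule.

Let $X_1,\dots,X_n$ be independent with density f, and let $f(\cdot,\theta)$ be a model with p parameters. For a kernel K and a point x, write

$$K_i=K\Big(\frac{X_i-x}{h}\Big),\qquad z_\theta=\int K\Big(\frac{t-x}{h}\Big)f(t,\theta)\,dt .$$

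The weighted log likelihood $\sum K_i\log f(X_i,\theta)$ needs a correction term. Eguchi and Copas (1998) placed the corrections of Copas (1995), Hjort and Jones (1996) and Loader (1996) in a single class. Park, Kim and Jones (2002) indexed its linear members, or *versions*, by a function β, and gave their small h theory when β(0) ≠ 0 (in their notation, $\gamma_0\ne1$). They found that these versions share one asymptotic variance and one order of bias. The remaining versions were set aside because they need not converge to a proper limit.

We ask whether one of the discarded versions can be better than all of those retained. It can. Take the Cauchy location–scale model and the uniform kernel on $[-\frac12,\frac12]$, and maximize

$$L_n(\theta)=\sum_{i=1}^nK_i\Big\{\log f(X_i,\theta)-\log z_\theta+\tfrac12bz_\theta^2\Big\}-\tfrac13nbz_\theta^3 \tag{1.1}$$

over all locations and all scales not less than h, with $b=2\pi^2/15$. This is the version $\beta(z)=bz^2$. Its asymptotic bias is $O(h^4)$ for every density that is smooth and positive near x, however unlike a Cauchy density it may be. The attainable rate improves from $n^{-2/5}$ to $n^{-4/9}$.

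Our main results say which models behave in this way. We give a necessary and sufficient condition for any even p. We then solve it, in every dimension, for location–scale families that can match any value and gradient. On the line the solutions form a one-parameter scale of shapes, which contains neither the normal nor the logistic. In each higher dimension there is just one solution.

There are other positive estimators with bias of order $h^4$. They include the square root law of Abramson (1982) and the multiplicative corrections of Jones, Linton and Nielsen (1995) and Jones, Signorini and Hjort (1999), all of which use a pilot estimate. The closest earlier work is the skewing method of Cheng, Choi, Fan and Hall (2000). They obtain order $h^3$ from a two-parameter fit centered slightly away from x, and order $h^4$ by averaging two such fits. Here a single centered fit is enough, and the estimator remains in the Eguchi–Copas class. We know of no earlier result showing that the correction term can improve the order of the bias for all smooth densities.

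Section 2 introduces the versions and our conditions. Section 3 contains the univariate theory, with the longer proofs placed in the Appendix. Section 4 gives the multivariate classification and discusses the scope of the results.

**2. The estimating equations.** Throughout, K is a bounded symmetric probability density with compact support, continuous at 0, with K(0) = 1. Put $\mu_j=\int y^jK(y)\,dy$, $\ell(t,\theta)=\log f(t,\theta)$ and $u=\partial\ell/\partial\theta$. Primes and superscripts in parentheses denote derivatives in t. The estimating function is given by

$$n\Psi_n(\theta)=\sum_{i=1}^nK_iu(X_i,\theta)-\sum_{i=1}^n\xi(K_i,z_\theta)\,E_\theta\{K_1u(X_1,\theta)\},$$

where $\xi(y,z)=\beta(z)+\{1-\beta(z)\}y/z$ and $E_\theta$ is expectation under the model. With $\hat z=n^{-1}\sum K_i$ and $\bar u=E_\theta\{K_1u(X_1,\theta)\}/z_\theta$, this becomes

$$\Psi_n(\theta)=n^{-1}\sum_{i=1}^nK_i\{u(X_i,\theta)-\bar u\}+\beta(z_\theta)(\hat z-z_\theta)\bar u. \tag{2.1}$$

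The first term fits the shape of the density within the window. The second fits the probability of the window, with weight β. Holzmann and Klar (2016) use the same decomposition to construct weighted scoring rules.

We assume that β is infinitely differentiable near 0. Let a be the order of its zero there, so that

$$\beta(z)=bz^a+O(z^{a+1}),\qquad b\ne0,$$

with a = ∞ if all derivatives vanish. The U-, C- and L-versions discussed by Park, Kim and Jones (2002) have β(z) equal to 1, $1/(1-z)$ and $1-z$, so that a = 0. The truncation-based T-version has β ≡ 0 and a = ∞. Our interest is in the orders between these extremes.

Suppose that $\ell(t,\theta)$ is infinitely differentiable in $(t,\theta)$ for t near x, and that

$$\theta\mapsto\big(\ell^{(j)}(x,\theta)/j!\big)_{0\le j<p}$$

is a diffeomorphism onto an open set $\Theta\subset\mathbb R^p$. Call these conditions (M). Locally, the second is the usual requirement that $u,u',\dots,u^{(p-1)}$ be linearly independent at x. Reparametrization does not affect the roots of (2.1), so we take these Taylor coefficients as the parameters $\theta_0,\dots,\theta_{p-1}$. In particular, $f(x,\theta)=e^{\theta_0}$. With $u_j=\partial\ell/\partial\theta_j$, define $c(\theta)$ by

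$$u_0(t,\theta)=1+c(\theta)(t-x)^p+O(|t-x|^{p+1}). \tag{2.2}$$

Thus c measures the change of shape that the model imposes when its level is raised. It vanishes identically for models with a free multiplicative constant.

A density f will be called *admissible* if it is positive and infinitely differentiable near x, and the vector $\theta^*$ of the first p Taylor coefficients of log f at x lies in Θ. We then write

$$f_0=f(\cdot,\theta^*),\qquad \Delta_j=(f-f_0)^{(j)}(x)/j!,$$

and let $\mathcal D$ be any fixed compact subset of Θ with $\theta^*$ in its interior.

**3. Theoretical properties.**

3.1. *Stochastic expansion.* Let $Q_j$ be the monic orthogonal polynomials for the weight K, and put $\|Q_j\|^2=\int Q_j^2K$. For real τ define

$$K_{[\tau]}=K\Big\{\sum_{j<p}\frac{Q_j(0)}{\|Q_j\|^2}Q_j+\tau Q_p\Big\},\qquad \tau^*=\frac{Q_p(0)}{\|Q_p\|^2}.$$

Then $K_{[0]}$ and $K_{[\tau^*]}$ are the familiar equivalent kernels of local polynomial fits with p and p + 1 coefficients [see Ruppert and Wand (1994)]. Let $Z_n(\tau)$ be the ordinary kernel estimator at x with kernel $K_{[\tau]}$, minus its expectation. For finite a, put

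$$\tau_h=\frac{c(\theta^*)}{b\,f(x)^a}\,h^{p-a},\qquad \lambda_h=1+h^{p-a}.$$

THEOREM 1. *Assume* (M), *let f be admissible, and let* $h\to0$ *and* $nh^{2p-1}\to\infty$.

(i) *Suppose that* $a<2p$. *For small h,* $E\Psi_n$ *has exactly one zero* $\theta(h)$ *in* $\mathcal D$, *and* $B(h)=f(x,\theta(h))-f(x)$ *satisfies*

$$B(h)=h^p\Delta_p\|Q_p\|^2(\tau_h-\tau^*)+O(h^{p+1}\lambda_h). \tag{3.1}$$

*With probability tending to one,* $\Psi_n$ *has exactly one zero* $\hat\theta_n$ *in* $\mathcal D$. *The estimator* $\hat f_n(x)=f(x,\hat\theta_n)$ *is consistent, and*

$$\hat f_n(x)=f(x)+B(h)+Z_n(\tau_h)+o_p\{\lambda_h(nh)^{-1/2}\}. \tag{3.2}$$

(ii) *Suppose that* $a\ge2p$ *and* $c(\theta^*)\Delta_p\ne0$. *Then no sequence of zeros of* $\Psi_n$ *in* $\mathcal D$ *gives a consistent estimator of* $f(x)$.

The proof is in the Appendix. Following Park, Kim and Jones (2002), we call the deterministic term B(h) the asymptotic bias.

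When $c(\theta^*)\Delta_p\ne0$, the consistent versions fall into three groups. For a < p we have $\tau_h\to0$, and the usual equivalent kernel is recovered. For p < a < 2p, the bias is of order $h^{2p-a}$ and the stochastic error is inflated by a factor of order $h^{p-a}$. For a = p, the equivalent kernel moves by a fixed amount, which b controls.

3.2. *Asymptotic bias.* Let p be even. Symmetric orthogonal polynomials of even degree do not vanish at 0, since their zeros are simple. Hence $\tau^*\ne0$. Call a version *bias reducing*, for the given model and point, if a < 2p and $B(h)=o(h^p)$ for every admissible f.

THEOREM 2. *Assume* (M), *with p even and c not identically zero.*

(i) *A version is bias reducing if and only if* $a=p$ *and*

$$c(\theta)=b\,\tau^*f(x,\theta)^p\qquad\text{for all }\theta\in\Theta. \tag{3.3}$$

(ii) *If it is bias reducing and β is an even function, for example* $\beta(z)=bz^p$, *then* $B(h)=O(h^{p+2})$ *for every admissible f.*

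(iii) *No version with* $a<2p$ *has* $B(h)=o(h^{p+2})$ *for every admissible f.*

The proof is in the Appendix. The theorem says that the correction term can do the work of one extra parameter, and cannot raise the order further. The restriction (3.3) arises because β sees the fitted model only through $z_\theta\approx hf(x,\theta)$.

3.3. *Location–scale models.* Consider the model $\sigma^{-1}g\{(t-\eta)/\sigma\}$, where g is a positive and infinitely differentiable density on ℝ. No symmetry is assumed. Call the family *flexible* if (M) holds with $\Theta=\mathbb R^2$, so that it can match any positive value and any slope. Every density that is smooth and positive near x is then admissible. The normal, logistic and Student families are flexible.

For α ≥ 1, let $F_\alpha$ solve

$$F_\alpha'=\sin^\alpha(\pi F_\alpha),\qquad F_\alpha(0)=\tfrac12,$$

and put $g_\alpha=F_\alpha'$. This is a positive density on ℝ whose density-quantile function, in the sense of Parzen (1979), is $\sin^\alpha(\pi u)$. In particular,

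$$g_1(t)=\operatorname{sech}(\pi t),\qquad g_2(t)=(1+\pi^2t^2)^{-1}.$$

Put $\kappa=(\mu_4-\mu_2^2)/\mu_2$, so that $\tau^*=-1/\kappa$ when p = 2.

THEOREM 3. *A flexible location–scale family on* ℝ *has a bias reducing version if and only if it is generated by* $g_\alpha$ *for some* $\alpha\ge1$. *Its bias reducing versions are then, at every x, those with*

$$\beta(z)=\alpha\pi^2\kappa z^2+O(z^3).$$

PROOF. Put $q=1/g$ and $t=(x-\eta)/\sigma$. At x, the function $1/f(\cdot,\theta)$ has value $\sigma q(t)$, slope $q'(t)$ and second derivative $q''(t)/\sigma$. The family is therefore flexible if and only if q′ is a diffeomorphism of ℝ. In that case

$$qq''=H(q')$$

for a smooth function H with no zeros. We have H > 0, because a positive function on ℝ cannot be strictly concave.

Write $v=q'(t)=-\theta_1e^{-\theta_0}$. Then $\ell''(x,\theta)=\theta_1^2-e^{2\theta_0}H(v)$, and differentiation in $\theta_0$ gives

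$$c(\theta)=-f(x,\theta)^2\{H(v)-\tfrac12vH'(v)\}.$$

This is nonzero at v = 0, so Theorem 2 applies. Condition (3.3) reads $H-\frac12vH'=A$, where $A=b/\kappa$. It says that $(H-A)/v^2$ is constant on each half-line, and by smoothness both constants equal $H''(0)/2$. Thus (3.3) is equivalent to $H(v)=A+A_1v^2$ for some $A_1$.

Let F be the distribution function of g. Since $dt/dF=q$, we have

$$dv/dF=H(v),\qquad d\log q/dF=v.$$

As F runs from 0 to 1, v runs over ℝ. Hence $\int dv/H(v)=1$, which forces $A_1>0$ and $AA_1=\pi^2$. Put $\alpha=1/A_1$, so that $A=\alpha\pi^2$. The two differential equations give $v=-\alpha\pi\cot(\pi F)$ and then $g\propto\sin^\alpha(\pi F)$. The constant of proportionality is absorbed by the scale. Finally, $\int_0^1q\,dF=\int dt=\infty$ requires α ≥ 1.

Conversely, for $g_\alpha$ the function $q'=-\alpha\pi\cot(\pi F_\alpha)$ is a diffeomorphism of ℝ, and $H(v)=\alpha\pi^2+v^2/\alpha$. □

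The proof shows that every member of the family generated by $g_\alpha$ satisfies

$$\ell''=k\ell'^{\,2}-\alpha\pi^2e^{2\ell},\qquad k=1-1/\alpha. \tag{3.4}$$

For the Cauchy family, $\ell''-\frac12\ell'^{\,2}$ is the Schwarzian derivative of the distribution function. In that case (3.4) reflects the Möbius invariance studied by McCullagh (1996).

3.4. *An explicit estimator.* Theorem 1 concerns roots in a compact set. For the families just found, no such set has to be specified. The gradient of (1.1) is $n\Psi_n$ with $\beta(z)=bz^2$, and we show that its global maximizer over σ ≥ h is the right root.

To state the bias constant, put $s=f'(x)/f(x)$, $\rho=\alpha\pi^2f(x)^2$ and

$$e_2=\frac{(k+1)s^2-\rho}{2},\qquad e_3=\frac{2(k+1)s}{3},\qquad e_4=\frac{(4k^2+3k+2)s^2-2(k+1)\rho}{6}.$$

The equivalent kernel and its fourth moment are

$$K^*(y)=K_{[\tau^*]}(y)=\frac{\mu_4-\mu_2y^2}{\mu_4-\mu_2^2}K(y),\qquad \mu_4^*=\frac{\mu_4^2-\mu_2\mu_6}{\mu_4-\mu_2^2}.$$

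THEOREM 4. *Take the family generated by* $g_\alpha$, $\alpha\ge1$, *and* $b=\alpha\pi^2\kappa$. *Let f be positive with four continuous derivatives near x, and let* $nh^3\to\infty$ *and* $nh^9=O(1)$. *With probability tending to one,* (1.1) *has a unique maximizer* $\hat\theta_n$ *over* $\eta\in\mathbb R$, $\sigma\ge h$. *Moreover,*

$$(nh)^{1/2}\{f(x,\hat\theta_n)-f(x)-B_4h^4\}\to N\Big(0,\;f(x)\int K^{*2}\Big)$$

*in distribution, where*

$$B_4=\mu_4^*(\Delta_4+e_3\Delta_3)+\{\mu_2^2(3e_2-\rho)+e_4(\mu_4^*-\mu_4)+kse_3\mu_4\}\Delta_2. \tag{3.5}$$

The proof is in the Appendix. Taking h of order $n^{-1/9}$ gives error $O_p(n^{-4/9})$. By Theorem 1, versions with β(0) ≠ 0 attain only $n^{-2/5}$ with the same model when $\Delta_2\ne0$. The new estimator is positive, and its asymptotic bias vanishes when the model is correct.

A special case can be checked directly. Take the Cauchy model and the uniform kernel, for which κ = 1/15, and let f be constant near x. By symmetry η = x. With $\vartheta=\pi z_\theta/2$ we have $f(x,\theta)=2\tan\vartheta/(\pi h)$ and $\bar u_0=\sin(2\vartheta)/(2\vartheta)$. The equation $E\Psi_n=0$ reduces to

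$$hf(x)(2\vartheta\cot\vartheta-1-\bar u_0)+bz_\theta^2\bar u_0\{hf(x)-z_\theta\}=0.$$

Expansion gives

$$\frac{f(x,\theta)}{f(x)}=1+\frac13\Big(1-\frac{2\pi^2}{15b}\Big)\vartheta^2+O(\vartheta^4).$$

At $b=2\pi^2/15$ the next term is $-58\vartheta^4/315$, which agrees with (3.5).

**4. Extensions and discussion.**

4.1. *Multidimensional data.* Let K be a bounded, compactly supported density on $\mathbb R^d$ that is invariant under permutations and sign changes of the coordinates. We keep a scalar bandwidth h. If Y has density K, put $\kappa=\operatorname{var}(|Y|^2)/E|Y|^2$.

Since $z_\theta$ is now of order $h^d$, we allow $\beta(z)=\tilde\beta(z^{1/d})$ with $\tilde\beta$ infinitely differentiable near 0. Let a and b be the order and leading coefficient of $\tilde\beta$. This includes every smooth β.

Consider the $(d+1)$-parameter model $\sigma^{-d}g\{(t-\eta)/\sigma\}$, where g is a positive and infinitely differentiable density, again with no symmetry assumed. Call it flexible if $(\eta,\sigma)\mapsto(\ell,\nabla\ell)$ at x is a diffeomorphism onto $\mathbb R^{d+1}$. The proof of the next theorem shows that $\theta(h)$ and $\hat\theta_n$ exist as in Theorem 1(i) when a < 4, h → 0 and $nh^{d+2}\to\infty$. A version is bias reducing if a < 4 and $B(h)=o(h^2)$ for every density that is positive and infinitely differentiable near x.

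THEOREM 5. *Let* $d\ge2$. *A flexible location–scale family on* $\mathbb R^d$ *has a bias reducing version if and only if it is generated by* $g(t)\propto(1+|t|^2)^{-d}$. *For this family, take*

$$\beta(z)=2\pi\kappa\Big\{\frac{\Gamma(d/2)}{\Gamma(d)}\,z\Big\}^{2/d}.$$

*If f is positive and infinitely differentiable near x,* $h\to0$ *and* $nh^{d+2}\to\infty$, *then* $B(h)=O(h^4)$ *and*

$$\hat f_n(x)-f(x)=O_p\{h^4+(nh^d)^{-1/2}\}.$$

The proof is in the Appendix. The rate $n^{-4/(8+d)}$ is thus reached with d + 1 parameters, whereas a log-quadratic fit uses $(d+1)(d+2)/2$. The family is Student's t on d degrees of freedom, also known as the conformal Cauchy family. Its invariance properties are studied by Letac (1986) and Kato and McCullagh (2015).

4.2. *Other models.* Condition (3.3) can be avoided by leaving the Eguchi–Copas class. Assume (M), let p be even, and suppose that c has no zero on $\mathcal D$. Replace $\beta(z_\theta)$ in (2.1) by $h^pc(\theta)/\tau^*$. The equation remains unbiased under the model.

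The proofs of Theorems 1(i) and 2(ii) involve β only through the ratio $h^p/\beta(z_\theta)$. This ratio is now $\tau^*/c(\theta)$, which is smooth and free of h. Those proofs therefore give (3.2) with $\tau_h=\tau^*$, $\lambda_h$ bounded and $B(h)=O(h^{p+2})$. For the normal model the required weight is $\kappa h^2/\{\sigma^2+(x-\eta)^2\}$.

4.3. *Number of parameters.* For odd p we have $\tau^*=0$. By (3.1), a consistent version with a ≥ p then introduces bias of order at least $h^p$ whenever $c(\theta^*)\Delta_p\ne0$, so the device is harmful. For even p ≥ 4, Theorem 2 gives the exact condition, but we do not know a natural model that satisfies it at every x.

The estimator of Theorem 4 does not work by matching the curvature of f, since $\Delta_2$ is in general nonzero. Indeed, (3.4) shows that no constant multiple of a member of the family can match f to second order at a point where $(\log f)''\ge k\{(\log f)'\}^2$. Theorem 4 holds at such points too.

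4.4. *Choice of β.* Theorems 1–3 depend only on the behavior of β near z = 0. The large h theory of Eguchi and Copas (1998) concerns z near 1. One version can therefore equal $\alpha\pi^2\kappa z^2$ near 0 and agree with any preferred version near 1.

The gain in order has the usual cost in variance. For the uniform kernel, $\int K^{*2}=9/4$, against $\int K^2=1$. Our results are pointwise and asymptotic, with nonrandom bandwidths. We have not studied the sample sizes at which the gain outweighs this cost.

## APPENDIX

We begin by rewriting the estimating equation. Let $\mathcal I$ be a compact symmetric interval containing the support of K. For functions φ on $\mathcal I$, put

$$P_n\phi=\frac1{nh}\sum_{i=1}^nK_i\,\phi\Big(\frac{X_i-x}{h}\Big),\qquad P\phi=\int K(y)\phi(y)f(x+hy)\,dy.$$

Define $P_\theta$ like P, with $f(\cdot,\theta)$ in place of f. Write $m=P_\theta1=z_\theta/h$ and $\bar\phi=P_\theta\phi/m$, and regard u as the function $y\mapsto u(x+hy,\theta)$.

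Let G be any bounded linear functional on $C^1(\mathcal I)$, with norm ‖G‖, and put $D=P+G-P_\theta$. We study the equation

$$D(u-\bar u)+\beta(hm)\,\bar u\,D1=0. \tag{A.1}$$

It is $E\Psi_n=0$ when G = 0, and $\Psi_n=0$ when $G=G_n=P_n-P$. The fundamental theorem of calculus gives

$$\|G_n\|\le|G_n1|+\int_{\mathcal I}|G_n1_{(t,\infty)}|\,dt.$$

Bounding each expectation by a standard deviation shows that $\|G_n\|=O_p\{(nh)^{-1/2}\}$.

Below, *smooth* means infinitely differentiable in $(y,\theta,h)$, for $y\in\mathcal I$, θ near $\mathcal D$ and h in a two-sided neighborhood of 0. By our choice of parameters, the functions

$$\tilde u_0=h^{-p}(u_0-1),\qquad \tilde u_j=h^{-j}u_j\quad(1\le j<p)$$

are smooth, and equal $c(\theta)y^p$ and $y^j$ at h = 0. Define

$$w_0=\big(\tilde u_0-\overline{\tilde u_0}\big)/\bar u_0,\qquad w_j=\tilde u_j-\overline{\tilde u_j}\,u_0/\bar u_0\quad(1\le j<p).$$

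All of these satisfy $P_\theta w_j=0$. Divide component 0 of (A.1) by $\bar u_0$, and subtract $\bar u_j$ times the result from component j. This gives the equivalent system

$$\beta(hm)D1+h^pDw_0=0,\qquad Dw_j=0\quad(1\le j<p). \tag{A.2}$$

At h = 0, the span of $1,w_1,\dots,w_{p-1}$ consists of the polynomials of degree less than p. For small h the span therefore has a smooth basis $\psi_0,\dots,\psi_{p-1}$ with $P_\theta(\psi_jy^l)=\delta_{jl}$ for $0\le j,l<p$. The case l = 0 shows that $\psi_1,\dots,\psi_{p-1}$ span the same space as $w_1,\dots,w_{p-1}$, and that this space contains $\psi_0-1/m$. Put

$$\chi=m^{-1}\Big\{w_0-\sum_{j=1}^{p-1}P_\theta(w_0y^j)\psi_j\Big\}.$$

Then χ is smooth and $P_\theta(\chi y^l)=0$ for $0\le l<p$. At h = 0,

$$K\psi_0=e^{-\theta_0}K_{[0]},\qquad \chi=e^{-\theta_0}c(\theta)Q_p. \tag{A.3}$$

In (A.2) we may replace $1,w_0,w_j$ by $\psi_0,\chi,\psi_j$ without changing the solutions.

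Next, Taylor's theorem gives

$$\frac{f(x+hy)}{f(x+hy,\theta)}-1=\sum_{j<p}\nu_j(\theta)(hy)^j+h^pR(y,\theta,h),$$

where R is smooth and $R(y,\theta^*,0)=\Delta_py^p/f(x)$. The $\nu_j$ are the first p Taylor coefficients of $\exp\{\sum_l(\theta_l^*-\theta_l)t^l\}-1$. Hence θ ↦ ν is a diffeomorphism onto its image, it sends $\theta^*$ to 0, and $\nu_0=f(x)e^{-\theta_0}-1$.

With $\mathcal E\phi=h^pP_\theta(R\phi)+G\phi$, equation (A.1) is therefore exactly equivalent to

$$\beta(hm)(\nu_0+\mathcal E\psi_0)+h^p\mathcal E\chi=0,\qquad \nu_j=-h^{-j}\mathcal E\psi_j\quad(1\le j<p). \tag{A.4}$$

LEMMA 1. *Assume* (M), *let f be admissible and let* $a<2p$. *If* $\epsilon=h+h^{1-p}\|G\|$ *is small enough, then* (A.1) *has exactly one solution* $\theta_G$ *in* $\mathcal D$, *and* $\theta_G=\theta^*+O(\epsilon)$. *The solution* $\theta(h)$ *for* $G=0$ *satisfies* (3.1), *and*

$$f(x,\theta_G)=f(x,\theta(h))+Gk_h+O(\epsilon\lambda_h\|G\|), \tag{A.5}$$

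*where* $k_h$ *is the polynomial with* $Kk_h=K_{[\tau_h]}$.

PROOF. Put $\psi_*=\psi_0+h^p\chi/\beta(hm)$. Its second term is $h^{p-a}$ times a smooth function. By (A.3),

$$e^{\theta_0}\psi_*=k_h+O\{\lambda_h(h+|\theta-\theta^*|)\}\quad\text{in }C^1(\mathcal I). \tag{A.6}$$

Use ν as the parameter. Then (A.4) reads $\nu=T_G(\nu)$, where

$$T_G=-\big(\mathcal E\psi_*,\;h^{-1}\mathcal E\psi_1,\dots,h^{1-p}\mathcal E\psi_{p-1}\big).$$

Since a ≤ 2p − 1, we have $\lambda_h\le2h^{1-p}$. Hence $T_G$ and its derivative are $O(\epsilon)$ uniformly on $\nu(\mathcal D)$. For small ε, the map $T_G$ sends all of $\nu(\mathcal D)$ into a fixed closed ball about 0 contained in $\nu(\mathcal D)$, and it is a contraction of that ball. This proves existence, uniqueness and $\theta_G=\theta^*+O(\epsilon)$. Comparing the fixed points of $T_G$ and $T_0$ also gives $\theta_G-\theta(h)=O(h^{1-p}\|G\|)$.

At a solution,

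$$f(x,\theta)-f(x)=-e^{\theta_0}\nu_0=h^pP_\theta(Re^{\theta_0}\psi_*)+G(e^{\theta_0}\psi_*).$$

The first term on the right has θ-derivative $O(h^p\lambda_h)$. It therefore changes by $O(h\lambda_h\|G\|)$ between $\theta(h)$ and $\theta_G$. Together with (A.6), this proves (A.5).

For G = 0 the same identity gives $B(h)=h^p\Delta_p\int y^pK_{[\tau_h]}+O(h^{p+1}\lambda_h)$. The kernel $K_{[\tau]}$ reproduces the value at 0 of the polynomial $y^p-Q_p$, so $\int y^pK_{[\tau]}=\tau\|Q_p\|^2-Q_p(0)$. This proves (3.1). □

PROOF OF THEOREM 1. We have $h^{1-p}\|G_n\|\to0$ in probability, and $G_nk_h=Z_n(\tau_h)$. Lemma 1 therefore gives existence, uniqueness, (3.1) and (3.2). Consistency follows because $h^p\lambda_h\to0$ and $\lambda_h(nh)^{-1/2}\to0$.

For (ii), suppose that $\tilde\theta_n\in\mathcal D$ is a zero with probability tending to one, and that $f(x,\tilde\theta_n)\to f(x)$ in probability. Then $\nu_0=o_p(1)$, and (A.4) gives $\nu_j=o_p(1)$ for j ≥ 1. Hence $\tilde\theta_n\to\theta^*$ in probability. Since $\beta(hm)=O(h^{2p})$, the first equation of (A.4) gives $\mathcal E\chi=o_p(h^p)$. By (A.3) and $c(\theta^*)\ne0$,

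$$h^p\Delta_p\|Q_p\|^2+G_nQ_p=o_p\{h^p+(nh)^{-1/2}\}.$$

Pass to a subsequence along which $nh^{2p+1}$ has a limit in $[0,\infty]$. An infinite limit contradicts $\Delta_p\ne0$. A finite limit contradicts the central limit theorem, by which $(nh)^{1/2}G_nQ_p$ has a nondegenerate normal limit. □

PROOF OF THEOREM 2. Every pair $(\theta^*,\Delta_p)\in\Theta\times\mathbb R$ arises from an admissible f, since f can be prescribed near x and its mass adjusted elsewhere. We apply (3.1).

If a < p, then $\tau_h\to0\ne\tau^*$, so B(h) has exact order $h^p$ when $\Delta_p\ne0$. If p < a < 2p, it has exact order $h^{2p-a}$ when $c(\theta^*)\Delta_p\ne0$. If a = p, it is $o(h^p)$ for all admissible f precisely when $\tau_h=\tau^*$ for all $\theta^*$, and this is (3.3). Part (i) follows.

When a = p, the contraction $T_0$ is smooth in $(\nu,h)$ across h = 0. By the implicit function theorem, so are $\theta(h)$ and B(h). If β is even, the substitution y ↦ −y shows that (A.1) with G = 0 is unchanged when h is replaced by −h. By uniqueness, $\theta(h)$ and B(h) are even. A smooth even function that is $o(h^p)$, with p even, is $O(h^{p+2})$. This proves (ii).

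For (iii), it suffices to consider a bias reducing version. Fix $\theta^*\in\Theta$, and let $f(t)=f_0(t)+(t-x)^{p+2}$ near x. Apply Lemma 1 with $f_0$ in the role of the true density, for which $\theta(h)=\theta^*$, and with $G\phi=h^{p+2}\int Ky^{p+2}\phi$. The bias under f is then

$$h^{p+2}\int y^{p+2}K_{[\tau^*]}+o(h^{p+2}).$$

Now $K_{[\tau^*]}$ annihilates $Q_{p+2}$, and it reproduces the value at 0 of $y^{p+2}-Q_{p+2}$, which has degree at most p. The integral therefore equals $-Q_{p+2}(0)\ne0$. □

PROOF OF THEOREM 4. We treat in turn the root in $\mathcal D$, its bias constant, and global maximization.

*The root.* Let $\tilde f$ be a density that agrees near x with the Taylor polynomial of f of degree four, and let $\tilde P$ be the corresponding functional. Then $\|P-\tilde P\|=o(h^4)=o\{(nh)^{-1/2}\}$. Apply Lemma 1 to $\tilde f$ with $G=P_n-\tilde P$. With probability tending to one there is a unique root in $\mathcal D$. Its error equals the asymptotic bias for $\tilde f$, plus $Z_n(\tau^*)+o_p\{(nh)^{-1/2}\}$. The central limit theorem for $Z_n(\tau^*)$ gives the stated limit, once we show that $B(h)=B_4h^4+O(h^5)$ for smooth f.

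*The constant.* Since $\theta(h)$ is smooth and even, $\theta(h)=\theta^*+O(h^2)$. In this step, evaluate s, ρ and the $e_j$ at the fitted density $f(\cdot,\theta(h))$, which changes them by $O(h^2)$.

Differentiating (3.4) in θ shows that both scores solve $u''=2k\ell'u'-2\alpha\pi^2e^{2\ell}u$. Their initial values $(u,u')$ at x are (1, 0) and (0, 1). Taylor expansion gives

$$f(x+hy,\theta)=e^{\theta_0}\{1+hsy+h^2e_2y^2+O(h^3)\},\qquad \tilde u_1=y+hksy^2+O(h^2),$$

$$\tilde u_0=-\rho V+O(h^3),\qquad V=y^2+he_3y^3+h^2e_4y^4.$$

Consequently,

$$\bar V=\mu_2+h^2\{e_2(\mu_4-\mu_2^2)+(se_3+e_4)\mu_4\}+O(h^3),$$

$$w_0/(bm^2)=\tau^*\{1+h^2\mu_2(\rho-2e_2)\}(V-\bar V)+O(h^3),$$

$$w_1=y+hs\{ky^2-(k+1)\mu_2\}+O(h^2).$$

By (A.2), $D\phi=0$ for $\phi=1+w_0/(bm^2)-h\tau^*e_3(\mu_4/\mu_2)w_1$. Put $M_j=\int K\phi y^j$. The expansions above give

$$M_0=1+O(h),\quad M_1=O(h^2),\quad M_3=he_3\mu_4^*+O(h^2),\quad M_4=\mu_4^*+O(h),$$

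$$M_2=h^2\{\mu_2^2(3e_2-\rho)+e_4(\mu_4^*-\mu_4)+kse_3\mu_4\}+O(h^3).$$

Also,

$$f(x+hy)-f(x+hy,\theta(h))=-B(h)+\sum_{j=1}^4\{\Delta_j+O(h^2)\}(hy)^j+O(h^5),$$

where $\Delta_1=0$ and the $O(h^2)$ terms do not depend on y. Integrating against Kφ yields $B(h)=B_4h^4+O(h^5)$, with $B_4$ as in (3.5).

*The global maximum.* Put $r=f(x,\theta)$, $\hat m=P_n1$ and $\zeta(y)=\ell(x+hy,\theta)-\ell(x,\theta)$. Up to a term free of θ, $L_n/(nh^3)$ equals

$$\Lambda_n(\theta)=h^{-2}\Big\{P_n\zeta-\hat m\log\int Ke^\zeta\Big\}-b\int_{\hat m}^mt(t-\hat m)\,dt .$$

Let C denote positive constants that do not depend on h, η or σ ≥ h.

Both $g_\alpha$ and $(\log g_\alpha)'$ are bounded, so $N(t)=|\ell'(t,\theta)|+f(t,\theta)\le C/h$. By (3.4), $|\ell''|\le CN^2$ and $|\ell'''|\le CN^3$. Also $|N'|\le CN^2\le CN/h$ almost everywhere, so $N(x+hy)\le CN(x)$ on $\mathcal I$.

Put $U=h|\theta_1|+(hr)^2$. Then U ≤ C and $\{hN(x)\}^2\le CU$, and it follows that $\|\zeta\|_{C^3}\le CU$. In the other direction, (3.4) gives

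$$|\zeta'(0)|+|\zeta''(0)|=h|\theta_1|+\big|k(h\theta_1)^2-\alpha\pi^2(hr)^2\big|\ge U/C.$$

By Taylor's theorem, for small δ the root mean square distance of ζ from the constants on $[-\delta,\delta]$ is at least $(\delta^2/C-C\delta^3)U$. Fix δ so that this coefficient is positive and K ≥ 1/2 on $[-\delta,\delta]$. The variance of ζ under K is then at least $U^2/C$. Since ζ is uniformly bounded,

$$\log\int Ke^\zeta-\int K\zeta\ge U^2/C.$$

Because $nh^3\to\infty$, the functional $\phi\mapsto P_n\phi-\hat m\int K\phi$ has norm $O_p(h)$. Therefore, uniformly over σ ≥ h,

$$\Lambda_n(\theta)\le O_p(1)\frac Uh-\frac{\hat m}{C}\Big(\frac Uh\Big)^2-b\int_{\hat m}^mt(t-\hat m)\,dt.$$

Here $\hat m\to f(x)$ in probability, $U/h\ge|\theta_1|$ and $m\ge r/C$. The last integral is nonnegative and tends to infinity with m. Hence, by taking M large, we can ensure that $\Lambda_n<-1$ throughout $\{|\theta_1|+r>M\}$ with probability arbitrarily close to one for large n.

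On $\{|\theta_1|+r\le M,\ \sigma\ge h\}$ we have $\zeta=h\theta_1y+O(h^2)$ in $C^1(\mathcal I)$. Also $P_ny=h\mu_2f'(x)+o_p(h)$. So $\Lambda_n$ converges there, uniformly in probability, to

$$\mu_2\{f'(x)\theta_1-\tfrac12f(x)\theta_1^2\}-b\int_{f(x)}^rt\{t-f(x)\}\,dt.$$

This function is continuous on the compact set $\{r\ge0,\ |\theta_1|+r\le M\}$. Its only maximizer is $r=f(x)$, $\theta_1=f'(x)/f(x)$, and the maximum is nonnegative. With probability tending to one, global maximizers of $L_n$ therefore exist and lie in a small neighborhood of $\theta^*$ inside $\mathcal D$. The constraint σ ≥ h is inactive there, so they are zeros of $\Psi_n$. They must all equal its unique zero in $\mathcal D$. □

PROOF OF THEOREM 5. Use $\theta_0=\ell(x,\theta)$ and $\nabla\ell(x,\theta)$ as parameters. The reduction (A.1)–(A.4) and the proof of Lemma 1 apply as in the case p = 2, with the following substitutions.

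- Normalize $P_n$ by $nh^d$, so that $z_\theta=h^dm$ and $\beta(z_\theta)=\tilde\beta(hm^{1/d})$.
- Replace the single monomial y by $y_1,\dots,y_d$, with each slope score divided by h.
- Replace $c(\theta)Q_2(y)$ by $y^tC(\theta)y-E\{Y^tC(\theta)Y\}$, where $C(\theta)=\frac12\nabla^2u_0(x,\theta)$.
- Use the $C^d$ norm on a cube. The fundamental theorem of calculus in each coordinate then gives $\|G_n\|=O_p\{(nh^d)^{-1/2}\}$.

For a < 4 we obtain unique roots and (A.5), with $\lambda_h=1+h^{2-a}$. Put $\Delta=\frac12\nabla^2(f-f_0)(x)$ and $\mathsf T_h=h^{2-a}C(\theta^*)/\{bf(x)^{a/d}\}$. The bias formula becomes

$$B(h)=h^2\{E(Y^t\Delta Y)+\operatorname{cov}(Y^t\mathsf T_hY,\;Y^t\Delta Y)\}+O(h^3\lambda_h).$$

The symmetries of K give $E(Y^t\Delta Y)=\kappa^{-1}\operatorname{cov}(|Y|^2,Y^t\Delta Y)$. Covariance of quadratic forms in Y is a positive definite form on symmetric matrices. So, provided $C\not\equiv0$, the argument of Theorem 2(i) shows that a version is bias reducing if and only if a = 2 and

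$$C(\theta)=-Af(x,\theta)^{2/d}I\quad\text{for all }\theta,\qquad A=b/\kappa. \tag{A.7}$$

If $\tilde\beta$ is also even, the argument of Theorem 2(ii) gives $B(h)=O(h^4)$. The stated stochastic bound then follows from (A.5).

It remains to solve (A.7). Put $q=g^{-1/d}$. As in Theorem 3, flexibility means that ∇q is a diffeomorphism of $\mathbb R^d$. Thus $q\nabla^2q=H(\nabla q)$ for a smooth symmetric matrix function H that is everywhere nonsingular. With $v=-d^{-1}e^{-\theta_0/d}\nabla\ell$, we have

$$\nabla^2\ell=d^{-1}\nabla\ell\,\nabla\ell^t-d\,e^{2\theta_0/d}H(v),\qquad C(\theta)=-e^{2\theta_0/d}\{H(v)-\tfrac12(v\cdot\nabla)H(v)\}.$$

In particular, C ≠ 0 at v = 0. Condition (A.7) says that H − AI is homogeneous of degree two. As it is smooth at 0, its entries are quadratic forms. Moreover A > 0, since H has constant signature, H(0) = AI, and the positive function q cannot be strictly concave. Write

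$$H(v)=(A+\tfrac12|v|^2)I+S(v),$$

where the entries of S are quadratic forms.

Below, a comma denotes differentiation in v, subscripts on q denote partial derivatives, and the index r is summed. Differentiating $qq_{ij}=H_{ij}(\nabla q)$ gives $q^2q_{ijl}=H_{ij,r}H_{rl}-v_lH_{ij}$ at $v=\nabla q$. That is,

$$q^2q_{ijl}=AS_{ij,l}+J_{ijl}, \tag{A.8}$$

$$J_{ijl}=\delta_{ij}(Sv)_l+\tfrac12|v|^2S_{ij,l}+S_{ij,r}S_{rl}-v_lS_{ij}.$$

The left side of (A.8) is symmetric in its indices, and v ranges over $\mathbb R^d$. The two terms on the right are homogeneous of degrees one and three, so each is symmetric.

Symmetry of $S_{ij,l}$ implies that $S=\nabla^2W$ for a homogeneous quartic polynomial W. Hence $Sv=3\nabla W$ and $\sum_iv_iS_{ij,l}=2S_{jl}$. It follows that

$$\sum_iv_iJ_{ijl}=v_j(Sv)_l-v_l(Sv)_j+|v|^2S_{jl}+2(S^2)_{jl}.$$

This must be symmetric in j and l, so ∇W is everywhere parallel to v. Spheres are connected when d ≥ 2, so W is radial. Therefore $S=\omega(|v|^2I+2vv^t)$ for a constant ω.

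At $v=(1,0,\dots,0)^t$ we find $J_{221}=3\omega+6\omega^2$ and $J_{212}=\omega+2\omega^2$. These are equal only when ω = 0 or ω = −1/2. The second value gives $H=AI-vv^t$, which is singular at $|v|^2=A$ and is therefore excluded.

Thus S = 0, and (A.8) shows that q is quadratic. Its Hessian is a positive multiple of I and its minimum is positive. Up to location and scale, then, $g\propto(1+|t|^2)^{-d}$.

Conversely, let $g=c_d(1+|t|^2)^{-d}$, where $c_d=\Gamma(d)/\{\pi^{d/2}\Gamma(d/2)\}$. Then ∇q is an invertible linear map and $H(v)=(2c_d^{-2/d}+\frac12|v|^2)I$. So the family is flexible, and (A.7) holds with $b=2\kappa c_d^{-2/d}$, which is the stated version. □
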